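# The Oracle Complexity of Constrained Bi-level Preference-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level methods for constrained preference-based reinforcement learning obtain trajectories by solving a lower-level problem for a trial reward and a trial cost. We study how many such solves are needed to reach the expert's optimum. Let the dynamics be deterministic, let returns be linear in $d$ features, and let $M$ be the ratio of the return range to the accuracy. With the usual Lagrangian lower level, optimizing one criterion takes a quasi-polynomial number of solves: $d^{\Omega(\log M)}$ are necessary, and a new algorithm needs $\exp(O(\log M\log^{5/2}(dM)))$. An expected-cost constraint raises the exponent to $M$, up to polylogarithmic factors. If the lower level enforces its constraint on each trajectory, polynomially many solves suffice. As a consequence, every combinatorial problem with a polynomial-time linear optimizer can be solved from comparisons in quasi-polynomial time when its weights are polynomially bounded integers. With unrestricted weights, the same task can be NP-hard.

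## 1 Introduction

Preference-based reinforcement learning (PbRL) replaces a designed reward by an expert's comparisons of trajectories. Most methods fit a reward, compute a policy for it, and show that policy's trajectories to the expert [2, 3, 4]. Mao, Xu, Liu and Zhu [1] extend this loop to unknown constraints. Their upper level fits a reward and a cost, and their lower level solves the resulting constrained problem through its Lagrangian. This design is attractive because all search over trajectories is delegated to an existing solver.

Two questions about the design are unresolved. The first is whether it can remove misalignment efficiently. A better trajectory reaches the expert only if some trial reward leads the solver to it. Efficient algorithms for Bradley–Terry feedback pay a factor exponential in the return range [5, 6]. General methods that avoid this factor rely on stronger optimization primitives, or on enumerating the candidates [7, 8, 9].

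The second question is the price of the constraint. Passing to the Lagrangian loses nothing for planning [1, Lemma 3.1], but this says nothing about learning.

**Contribution.** We answer both questions, allowing an arbitrary upper level. Table 1 summarizes the bounds. All our algorithms use polynomially many labels and do not need to know the link function.

*Table 1: Number of lower-level calls. The parameter ranges are given in Section 5.*

| Lower level | Goal | Lower bound | Upper bound |
|---|---|---|---|
| Lagrangian | best reward, or a safe trajectory | $e^{\Omega(\log M\log d)}$ | $e^{O(\log M\log^{5/2}(dM))}$ |
| Lagrangian | support of an optimal constrained policy | $e^{\Omega(M\log d)}$ | $e^{O(M\log^{5/2}(dM))}$ |
| Trajectory-constrained | best safe trajectory | | $\mathrm{poly}(d,M)$ |

There are four results.

1. For one criterion, the dependence on the return range drops from exponential to quasi-polynomial.
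2. No bi-level method with a Lagrangian lower level is polynomial, even under Bradley–Terry feedback. Hence no sample-based implementation of the loop in [1] has a global guarantee polynomial in the dimension and the return range.
3. For constrained problems, Lagrangian and trajectory-constrained lower levels are exponentially separated.
4. Cohen-Addad et al. [9] ask which combinatorial problems can be solved efficiently from comparisons. We show what follows from efficient linear optimization alone, and what does not.

**Related works.** Appendix A discusses earlier results and the origin of our tools.

## 2 Model and Problem statement

**Markov Decision Process (MDP).** We consider an MDP with deterministic transitions, a fixed initial state and finitely many trajectories. Known hard constraints are modeled by deleting trajectories. A policy is identified with a distribution over trajectories.

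Each trajectory $\tau$ has a feature vector $x(\tau)\in\mathbb R^d$, for example a sum of per-step features. The set $X$ of these vectors may be exponentially large and is not given to the agent. The expert's cumulative reward $J_r$ and cumulative cost $J_c$ are unknown affine functions of $x$, with values in $[-B,B]$ on $X$. They extend to policies by expectation. We fix an accuracy $\epsilon$ and assume that $M\triangleq B/\epsilon$ is an integer and $d,M\ge2$.

**Expert's preference-based feedback.** As in [1, 3], the expert can compare two trajectories by reward, compare them by cost, or state whether one trajectory violates the constraint. We regard the last label as a cost comparison with the value $0$.

**Assumption 2.1.** There is a known function $\beta>0$ with the following property. Whenever two compared values differ by at least $t$, the label is correct with probability at least $1/2+\beta(t)$, conditionally on the past.

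This covers noiseless labels, randomly flipped labels, and the Bradley–Terry model, where $\beta(t)=\tanh(t/2)/2$. A *$t$-comparison* is an answer that is correct whenever the values differ by at least $t$. A majority of $O(\beta(t)^{-2}\log(1/\delta))$ labels gives one with probability $1-\delta$. We therefore state upper bounds in terms of $t$-comparisons.

**Problem statement.** We study three tasks.

- **Problem A.** For $J=-J_r$ or $J=J_c$, return $\tau$ with $J(\tau)\le\min J+\epsilon$. For $J=J_c$, this finds a safe trajectory whenever some trajectory has cost at most $-\epsilon$.
- **Problem B.** Let $\mathrm{OPT}\triangleq\max\{J_r(\pi):J_c(\pi)\le0\}$. Return a list of trajectories, some mixture $\pi$ of which has $J_c(\pi)\le\epsilon$ and $J_r(\pi)\ge\mathrm{OPT}-\epsilon$.
- **Problem C.** Return $\tau$ with $J_c(\tau)\le\epsilon$ and $J_r(\tau)\ge\max\{J_r(\tau'):J_c(\tau')<-\epsilon\}-\epsilon$.

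The feasible sets are assumed nonempty. Problem B omits the mixing weights because the feedback need not determine them. For example, two trajectories with costs $(-1,1)$ or $(-1,3)$ produce the same noiseless labels but require different mixtures.

## 3 Problem formulation and Constrained Bi-level Setup

**The lower-level optimization problem.** Given a trial reward $\phi$, a trial cost $\psi$ and a multiplier $\lambda$, the inner loop of [1] maximizes an entropy-regularized Lagrangian. Without discounting, its solution in our setting draws $\tau$ with probability proportional to $\exp(w\cdot x(\tau))$, where $w=\phi-\lambda\psi$. As $w$ is scaled up, this becomes

$$\arg\max_\tau\ w\cdot x(\tau).\tag{1}$$

A *Lagrangian call* returns a solution of (1) and its features. Algorithm 1 below uses only such calls.

Our lower bounds allow more. A call may sample from the regularized policy instead, and it may start from any state. Thus they cover rollouts of arbitrary action sequences and Monte Carlo estimates of values and hypergradients. In the lower bounds, ties in (1) are broken uniformly, and each output trajectory counts as one call.

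A *trajectory-constrained call* reports infeasibility or returns a solution of

$$\arg\max_\tau\ \phi\cdot x(\tau)\quad\text{s.t.}\quad\psi\cdot x(\tau)\le b.\tag{2}$$

**The upper-level optimization problem.** The upper level is any randomized algorithm. It adaptively chooses the parameters of calls and requests feedback on trajectories that calls have returned.

## 4 Algorithm

Set $f_1=-J_r/\epsilon$ and $f_2=J_c/\epsilon$, so that $|f_i|\le M$ and the target accuracy is $1$. Problem A involves one of these losses and Problem B involves both.

The algorithm keeps a list $Y$ of feature vectors, sorted by the expert under each loss. The losses consistent with an order form a polytope that may have exponentially many vertices, and a better trajectory may be visible from only one of them. We replace this polytope by a much smaller family of trial losses. Each is a least-squares fit to a staircase function of the rank.

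**Initialization.** We find the affine hull of $X$ with $O(d)$ calls, and may then assume that it is $\mathbb R^d$. We use the barycentric spanner theorem of Awerbuch and Kleinberg [10]. For a compact set spanning $\mathbb R^d$, it finds $d$ elements, using $O(d^2\log d)$ linear optimizations, such that every element is a combination of them with coefficients in $[-2,2]$. Apply it to $X-x_0$ for some $x_0\in X$. After an affine change of coordinates, $0,e_1,\dots,e_d\in X\subseteq[-2,2]^d$. These $d+1$ points form the initial list.

**Parameters.** Let $K$ be the least power of $4$ above $(C_0dM)^5$, where $C_0$ is a large absolute constant. Put

$$L=1+\log_2K,\qquad \eta=\frac1{64\lceil L^{3/2}\rceil},\qquad \nu=\frac\eta K.$$

Points enter each order by binary search with $\nu\epsilon$-comparisons. Adjacent points have then been compared directly. So the order $y_1,\dots,y_k$ for a loss $f$ satisfies

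$$f(y_{j+1})\ge f(y_j)-\nu.\tag{3}$$

### 4.1 Candidate computation

**Levels.** Let $a_0=1$ and $a_b=a_{b-1}+\eta\omega_b$, where

$$\omega_b=a_{b-1}\ \text{ for Problem A},\qquad\omega_b=1\ \text{ for Problem B}.$$

Let $m$ be the least index with $a_m>2M+2$. Then $m=O(L^{3/2}\log M)$ for Problem A and $m=O(L^{3/2}M)$ for Problem B.

**The dyadic norm.** For $u\in\mathbb R^n$, set $u(0)=0$ and

$$\|u\|_{\rm dy}^2\triangleq\sum_{(p,p']}\big(u(p')-u(p)\big)^2.$$

The sum is over the dyadic intervals $(p,p']=(i2^l,(i+1)2^l]$ contained in $(0,n]$. This is a Euclidean norm. Write $s_i(j)=\mathbf 1\{j\ge i\}$ for the step at $i$.

**Candidates.** Split the ranks $1,\dots,k$ into consecutive, possibly empty, blocks $I_1,\dots,I_m$. In each nonempty block choose $\zeta_b=\pm4\eta s_i$ with $i\in I_b$. Define a target $h\in\mathbb R^k$ and a norm on $\mathbb R^k$ by

$$h(j)=a_{b-1}+\omega_b\zeta_b(j)\quad(j\in I_b),\qquad \|v\|_*^2=\sum_b\omega_b^{-2}\,\|v|_{I_b}\|_{\rm dy}^2.\tag{4}$$

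The corresponding *candidate* is the affine function $g$ minimizing $\|(g(y_j))_j-h\|_*$. It is unique because $Y$ contains an affine basis. For $k\le K$ there are at most $(2K)^{2m}$ candidates.

Define

$$V(g)^2\triangleq\max_{j_0<j_1<\cdots}\sum_l\big(g(y_{j_{l+1}})-g(y_{j_l})\big)^2,\qquad D\triangleq2M+1+\omega_m\sqrt{3Lm}=O(ML^2).$$

The seminorm $V$ is computable by dynamic programming. A candidate is *admissible* if $V(g)\le D$.

**Lemma 4.1.** *Suppose (3) holds and $k\le K$. Let $F=f-f(y_1)+1$. For every $x\in X$ there is an admissible candidate $g$ with $g(x)\le F(x)$ such that*

- *for Problem A, $g\ge1/2$ on $Y$;*
- *for Problem B, $|g-F|\le1/4$ on $Y$.*

The inequality at the unseen point $x$ has no error term, and this is what keeps the family small. It holds because $F$ is exactly an average of candidates. The dyadic norm ensures that most of those candidates stay close to $F$ on the list. The proof is in Appendix B.

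### 4.2 Algorithm statement

**Algorithm 1: Staircase search**

1. Initialize $Y$ with the spanner and sort it under each loss.
2. Form the trial losses.
   - For Problem A, take all admissible candidates.
   - For Problem B, take all $\alpha g_1+(1-\alpha)g_2$, where $g_i$ is an admissible candidate for the order of $f_i$ and $\alpha\in[0,1]$ is a multiple of $1/(16M)$.
3. For each trial loss $g$, call the lower level to obtain $x_g\in\arg\min_Xg$.
4. If some $g$ has $g(x_g)\le\min_Yg-1/2$, insert one such $x_g$ into each order and go to Step 2.
5. Otherwise return $y_1$ for Problem A, or $Y$ for Problem B.

**Lemma 4.2.** *The list never reaches $K$ points.*

The proof is in Appendix C.

## 5 Analytical result

Below, $c$ and $C$ are positive absolute constants. The lower bounds apply to every algorithm that succeeds with probability at least $1/2$ on all instances, and they assume $d\ge C$.

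**Theorem 5.1 (one criterion).**

*(a) Algorithm 1 solves Problem A with $\exp(O(\log M\log^{5/2}(dM)))$ Lagrangian calls and arithmetic operations. It uses $\mathrm{poly}(d,M)$ many $t$-comparisons, where $t=\epsilon/\mathrm{poly}(d,M)$.*

*(b) If $C\le M\le2^{\sqrt d}$, Problem A requires $d^{c\log M}$ Lagrangian calls, even with unlimited noiseless labels.*

*(c) Under Bradley–Terry feedback with $B=d$ and $\epsilon=1$, Problem A requires $d^{c\log d}$ Lagrangian calls and labels in total.*

**Theorem 5.2 (reward and cost).**

*(a) Algorithm 1 solves Problem B with $\exp(O(M\log^{5/2}(dM)))$ Lagrangian calls. Its comparisons are as in Theorem 5.1(a), and its output has size $\mathrm{poly}(d,M)$.*

*(b) If $C\le M\le\sqrt d$, Problems B and C require $d^{cM}$ Lagrangian calls, even with unlimited noiseless labels and a known cost function.*

In the instances for Theorem 5.2(b), the desired trajectory is the unique maximizer of the true Lagrangian with $\lambda=1$. The solver would therefore return it at once if given the true reward. The next result shows that a different lower level removes the difficulty.

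**Theorem 5.3 (trajectory-constrained lower level).** *Problem C can be solved with $\mathrm{poly}(d,M)$ calls of type (2) and $\mathrm{poly}(d,M)$ many $t$-comparisons, where $t=\epsilon/(150(d+1)^2)$. The remaining computation takes randomized time $\mathrm{poly}(d,M)$.*

The proofs are in Appendices D, E and F.

## 6 Application to combinatorial optimization

In the model of [9], a family $\mathcal F$ of subsets of $\{1,\dots,n\}$ carries unknown additive weights. An algorithm may compare the weights of two members of $\mathcal F$ and must find a lightest member. A *solver* for $\mathcal F$ minimizes any given rational weight vector, with entries of either sign.

**Theorem 6.1.**

*(a) Suppose $\mathcal F$ has a polynomial-time solver and the weights are integers in $[-W,W]$. Then a lightest member can be found deterministically in time $\exp(O(\log^{7/2}(nW)))$ with $\mathrm{poly}(n,W)$ comparisons.*

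*(b) An algorithm that accesses $\mathcal F$ only through a solver, membership tests and comparisons needs $n^{\Omega(\log n)}$ queries, even for $W=\mathrm{poly}(n)$.*

*(c) There is an explicit class of families with a polynomial-time solver for which finding a lightest member from comparisons, with unrestricted weights, is NP-hard.*

The proof is in Appendix G.

## 7 Conclusion

In bi-level PbRL with a Lagrangian lower level, polynomially many labels suffice but polynomially many solves do not. The number of solves is quasi-polynomial for one criterion and exponential in $M$ under an expected-cost constraint. No choice of upper-level objective avoids these bounds. A lower level that constrains individual trajectories does avoid them.

## A Related work

**PbRL and RLHF.** The bi-level formulation appears in [2], the three feedback types in [3], and their combination in [1]. The efficient algorithms of [5, 6] allow stochastic dynamics. Their bounds depend on the inverse slope of the link, which is $e^{\Theta(B)}$ for Bradley–Terry feedback. Chen et al. [7] remove this dependence from the sample complexity, assuming that an optimistic objective can be optimized globally. Foster et al. [12] prove sampling-oracle lower bounds governed by the coverage of a base model. Our lower bounds hold even when the oracle solves each planning problem exactly.

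**Optimization from comparisons.** Kane et al. [8] bound the number of comparisons needed for an explicitly given point set, and [11] treats noise. The closest work is [9]. It shows that $\tilde O(n^2)$ comparisons suffice for every set family, and $O(nW\log(nW))$ for bounded integer weights, but its general algorithms may take exponential time. It also gives efficient algorithms for particular families, and a reduction to a certification oracle that must be built for each family. To our knowledge, Theorem 6.1 gives the first subexponential algorithm using only a solver, and the first separation between optimization with known weights and optimization from comparisons.

**Tools.** The dyadic norm is the classical Rademacher–Menshov factorization of partial sums; see [14]. Appendix B combines Maurey's sampling argument with the fourth moment method [15]. Appendix C uses the elliptical potential [16]. The output for Problem B is an approximate convex Pareto set in the sense of [13]. The lower bounds of [8] also use many linear functions that induce a single order. Appendix F is a center-of-gravity method, and its use of near ties is related to the use of exact ties in [9].

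## B Proof of Lemma 4.1

We use two properties of the dyadic norm in dimension at most $K$. First, each index lies in at most $L$ dyadic intervals, so

$$\|s_i\|_{\rm dy}^2\le L.\tag{5}$$

Second, each interval is a disjoint union of at most $2L$ dyadic intervals. By Cauchy–Schwarz, every family of disjoint intervals $(p,p']$ therefore satisfies

$$\sum\big(u(p')-u(p)\big)^2\le2L\|u\|_{\rm dy}^2.\tag{6}$$

In particular, $|u(j)|\le\sqrt{2L}\,\|u\|_{\rm dy}$.

**Step 1: a random candidate with mean $F$.** By (3), $\bar F(j)\triangleq F(y_j)+(j-1)\nu$ is nondecreasing. Its values lie in $[1,a_m)$. Choose the blocks

$$I_b=\{j:a_{b-1}\le\bar F(j)<a_b\}.$$

On $I_b$, expand

$$u_b(j)\triangleq\frac{F(y_j)-a_{b-1}}{\omega_b}=\sum_{i\in I_b}\mu_is_i(j).$$

This function is the difference of $(\bar F(j)-a_{b-1})/\omega_b$ and $(j-1)\nu/\omega_b$. Both are nondecreasing with values in $[0,\eta]$. Hence $\sum_{i\in I_b}|\mu_i|\le2\eta$.

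Draw the $\zeta_b$ independently as follows. Give probability $|\mu_i|/(4\eta)$ to $\mathrm{sgn}(\mu_i)\,4\eta s_i$. Spread the remaining probability, which is at least $1/2$, uniformly over all $2|I_b|$ choices. Then $\mathbb E\zeta_b=u_b$, and each choice has probability at least $1/(4K)$.

Thus $\mathbb Eh=F|_Y$. Let $\Pi$ be the $\|\cdot\|_*$-orthogonal projection onto the restrictions to $Y$ of affine functions. The candidate satisfies $g|_Y=\Pi h$. Since $F$ is affine and $Y$ contains an affine basis, $\mathbb Eg=F$ on all of $\mathbb R^d$.

**Step 2: the value at $x$.** Write $Z=g(x)-F(x)=\sum_bZ_b$, where $Z_b$ is centered and depends only on $\zeta_b$. Every value of $Z_b$ has probability at least $1/(4K)$. Hence $\max Z_b^2\le4K\,\mathbb EZ_b^2$ and $\mathbb EZ_b^4\le4K(\mathbb EZ_b^2)^2$. By independence, $\mathbb EZ^4\le4K(\mathbb EZ^2)^2$.

If $Z\not\equiv0$, Hölder's inequality and Cauchy–Schwarz give

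$$\frac{\mathbb EZ^2}{4K}\le\frac{(\mathbb EZ^2)^3}{\mathbb EZ^4}\le(\mathbb E|Z|)^2=4\big(\mathbb E[Z\mathbf 1\{Z\le0\}]\big)^2\le4\,\mathbb EZ^2\,\Pr(Z\le0).$$

In all cases, $\Pr(g(x)\le F(x))\ge1/(16K)$.

**Step 3: the values on the list.** Fix $j\in I_b$. By (6), the functional $v\mapsto v(j)/\omega_b$ equals $\langle v,z\rangle_*$ for some $z$ with $\|z\|_*^2\le2L$. Therefore

$$\frac{g(y_j)-F(y_j)}{\omega_b}=\langle h-\mathbb Eh,\Pi z\rangle_*.$$

The blocks are orthogonal, so the right side is a sum of independent centered terms, one per block. Let $(\Pi z)_{b'}$ denote the component of $\Pi z$ in block $b'$. By (5), the term for that block lies in an interval of length $8\eta\sqrt L\,\|(\Pi z)_{b'}\|_*$. The squared lengths sum to at most $128\eta^2L^2$. Hoeffding's inequality gives

$$\Pr\big(|g(y_j)-F(y_j)|>\omega_b/4\big)\le2\exp\Big(-\frac1{1024\eta^2L^2}\Big)\le2e^{-4L}<\frac1{16K^2}.$$

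A union bound over $j$, together with Step 2, yields an outcome with $g(x)\le F(x)$ and

$$|g(y_j)-F(y_j)|\le\omega_b/4\qquad\text{for all }b\text{ and }j\in I_b.\tag{7}$$

For Problem B, this is the required bound. For Problem A, it gives $g(y_j)\ge a_{b-1}-\eta-a_{b-1}/4\ge1/2$.

**Step 4: admissibility.** By (5), $\|\zeta_b-u_b\|_{\rm dy}\le6\eta\sqrt L\le1$. Hence $\|(g-F)|_Y\|_*^2\le\|h-\mathbb Eh\|_*^2\le m$.

Consider the squared increments of $g-F$ along an increasing sequence of ranks. By (6), those within blocks sum to at most $2Lm\omega_m^2$. At most $m$ increments cross between blocks, and by (7) each contributes at most $\omega_m^2/4$. Thus $V(g-F)\le\omega_m\sqrt{3Lm}$.

Finally, (3) gives $V(F)\le\sum_j|F(y_{j+1})-F(y_j)|\le2M+2K\nu\le2M+1$. So $V(g)\le D$. □

## C Proof of Lemma 4.2

For Problem A, regard the single order as two identical orders, with $g_1=g_2=g$. Suppose the list reaches $K$ points.

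Cut each order into $\sqrt K/2$ runs of $2\sqrt K$ consecutive points. The runs of the two orders together partition the list into at most $K/4$ cells. Within each cell, pair up the non-initial points, leaving at most one unpaired. Since $d+1\le K/4$, this gives at least $K/4$ pairs. Number the pairs by the insertion time of their later member, and let $v_p$ be the difference vector of pair $p$.

Let $g=\alpha g_1+(1-\alpha)g_2$ be the trial loss that inserted the later member of pair $p$, and let $w$ be its gradient. The other member was already listed, so $|w\cdot v_p|\ge1/2$.

Both members of every earlier pair were also listed at that time. Each run of order $i$ contains at most $\sqrt K$ pairs. We can therefore split the earlier pairs into $\sqrt K$ groups, each with at most one pair per run. Insertions do not change the relative order of existing points, so the pairs in a group occupy disjoint stretches of order $i$. Their squared increments under $g_i$ sum to at most $V(g_i)^2\le D^2$. By convexity,

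$$\sum_{p'<p}(w\cdot v_{p'})^2\le\sqrt KD^2.$$

Also $|w_l|=|g(e_l)-g(0)|\le D$ for every coordinate $l$.

Put $A_p=I/d+\sum_{p'<p}v_{p'}v_{p'}^\top$. Then $w^\top A_pw\le2\sqrt KD^2$, and Cauchy–Schwarz gives

$$\frac{\det A_{p+1}}{\det A_p}=1+v_p^\top A_p^{-1}v_p\ge1+\frac1{8\sqrt KD^2}.$$

Since $\|v_p\|^2\le16d$, every $A_p$ has trace at most $1+8dK$. By the AM–GM inequality, the product of these ratios is at most $(1+8dK)^d$. Taking logarithms gives

$$\sqrt K\le64\,dD^2\ln(1+8dK)=O(dM^2L^5).$$

This contradicts $\sqrt K\ge(C_0dM)^{5/2}$ when $C_0$ is large enough. □

## D Proof of Theorems 5.1(a) and 5.2(a)

By Lemma 4.2, there are fewer than $K$ rounds and $O(KL)$ comparisons. Each round uses at most $(16M+1)(2K)^{4m}=e^{O(mL)}$ calls. Since $L=O(\log(dM))$, the stated complexities follow.

At termination, every trial loss satisfies $\min_Xg>\min_Yg-1/2$.

**Problem A.** Fix $x\in X$ and take $g$ from Lemma 4.1. Then $F(x)\ge g(x)>\min_Yg-1/2\ge0$. This says $f(y_1)\le f(x)+1$.

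**Problem B.** Write $f^\alpha=\alpha f_1+(1-\alpha)f_2$. Fix $x\in X$ and take $g_1,g_2$ from Lemma 4.1. For $\alpha$ on the grid, the trial loss $\alpha g_1+(1-\alpha)g_2$ shows that $f^\alpha(x)\ge\min_Yf^\alpha-3/4$. Moving $\alpha$ by at most $1/(16M)$ changes $f^\alpha$ by at most $1/8$. Hence

$$\min_Yf^\alpha\le\min_Xf^\alpha+1\qquad\text{for all }\alpha\in[0,1].$$

Let $\pi^*$ attain OPT. Then $\max_\alpha\min_{y\in Y}[f^\alpha(y)-f^\alpha(\pi^*)]\le1$. By the minimax theorem, some mixture $\pi$ of $Y$ has $f_i(\pi)\le f_i(\pi^*)+1$ for $i=1,2$. □

## E Proof of Theorems 5.1(b), 5.1(c) and 5.2(b)

Comparisons cannot locate a jump in an increasing sequence. We hide $S$ such jumps, and build a trajectory that a call reveals only if its parameter correlates with many of them.

### E.1 A functional that detects one jump

Let $k=2^q$, and write the indices $0,\dots,k-1$ in binary, most significant bit first. For an index $j$, let $N_l(j)$ be the set of indices that first differ from $j$ at bit $l$. Put $\chi_l=1$ if bit $l$ of $j$ is $0$, and $\chi_l=-1$ otherwise. Define $\xi_j\in\mathbb R^k$ by

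$$\xi_j\cdot u=\frac1q\sum_{l=1}^q\chi_l\operatorname*{avg}_{t\in N_l(j)}u_t.$$

Then $\|\xi_j\|_1=1$. Let $\mathcal G$ be the set of indices with at least $q/2$ zero bits, so $|\mathcal G|\ge k/2$. For $j\in\mathcal G$ and $u_t=\mathbf 1\{t>j\}$, we have $\xi_j\cdot u\ge1/2$.

Use the coordinates $0$ and $(s,t)$, where $1\le s\le S$ and $0\le t<k$. Draw $j_1,\dots,j_S$ independently and uniformly from $\mathcal G$. Let $\bar\xi$ have coordinate $0$ equal to zero and $s$-th block equal to $\xi_{j_s}/S$.

**Lemma E.1.** *If a fixed vector $g$ has $|g_{s,t}|\le G$ for all $s,t$, then*

$$\Pr(\bar\xi\cdot g>G/16)\le p_0\triangleq(3e^{-q/2048})^S.$$

*Proof.* We may assume $G=1$. Fix $u\in[-1,1]^k$, and first let $j$ be uniform over all indices. Let $U_l$ be the average of $u$ over the indices sharing their first $l$ bits with $j$, and put $\Delta_l=U_l-U_{l-1}$. Given the first $l-1$ bits, $\chi_l$ is a uniform sign, $\Delta_l$ is symmetric, and $|\Delta_l|$ is determined. The average of $u$ over $N_l(j)$ is $U_{l-1}-\Delta_l$. Therefore

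$$q\,\xi_j\cdot u\le\sum_l\chi_lU_{l-1}+\sum_l|\Delta_l|.$$

The conditional mean of $2-U_l^2$ is

$$2-U_{l-1}^2-\Delta_l^2\le(2-U_{l-1}^2)e^{-\Delta_l^2/2}.$$

So $(2-U_l^2)\exp(\frac12\sum_{i\le l}\Delta_i^2)$ is a supermartingale, and $\mathbb E\exp(\frac12\sum_l\Delta_l^2)\le2$.

For $\kappa>0$, the inequality $2\kappa|\Delta_l|\le2\kappa^2+\Delta_l^2/2$ now gives $\mathbb Ee^{2\kappa\sum|\Delta_l|}\le2e^{2\kappa^2q}$. Since $|U_l|\le1$, we also have $\mathbb Ee^{2\kappa\sum\chi_lU_{l-1}}\le e^{2\kappa^2q}$. By Cauchy–Schwarz,

$$\mathbb Ee^{\kappa q\,\xi_j\cdot u}\le\sqrt2\,e^{2\kappa^2q}.$$

Conditioning on $j\in\mathcal G$ at most doubles this expectation. Multiply over the $S$ blocks and apply Markov's inequality with $\kappa=1/64$. □

### E.2 The two instances

Define $\theta_0=0$ and

$$\theta_{s,t}=\tfrac12\mathbf 1\{t>j_s\}+\frac{t+1}{16k}\in(0,9/16].$$

Then $3/16\le\theta\cdot\bar\xi\le9/16$. Each instance consists of a fixed *visible* set $X_0$ and one *hidden* point $x^*$. We say that $g$ *exposes* $x^*$ if $g\cdot x^*<\min_{x\in X_0}g\cdot x$. Write $\mu=-\min_{x\in X_0}g\cdot x$.

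**Instance I.** Take

$$X_0=\{0\}\cup\{4^s(e_0\pm e_{s,t})\}_{s,t},\qquad x^*=e_0/16-\bar\xi,\qquad \ell(x)=(e_0+\theta)\cdot x.$$

The values of $\ell$ in block $s$ lie in $4^s[7/16,25/16]$. These intervals are disjoint, and $\theta_{s,t}$ is positive and increasing in $t$. Hence the order of $\ell$ on $X_0$ does not depend on the $j_s$, and all its gaps are at least $1/(16k)$. Moreover, $\ell\ge0$ on $X_0$ and $-1/2\le\ell(x^*)\le-1/8$.

For any $g$, we have $\mu\ge0$ and $|g_{s,t}|\le G\triangleq g_0+\mu$. If $\bar\xi\cdot g\le G/16$, then $g\cdot x^*\ge-\mu/16\ge-\mu$. So a fixed $g$ exposes $x^*$ with probability at most $p_0$.

**Instance II.** Put $z_s=2s-S-1$ and take

$$X_0=\{z_se_0\pm e_{s,t}\}_{s,t},\qquad x^*=-8\bar\xi,$$

$$J_r(x)=16\epsilon\,(e_0-\theta)\cdot x,\qquad J_c(x)=16\epsilon\,(e_0\cdot x-1/8).$$

The cost does not depend on the $j_s$. Neither does the reward order on $X_0$, because consecutive $z_s$ differ by $2$.

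We have $J_c(x^*)=-2\epsilon$ and $J_r(x^*)\ge24\epsilon$, whereas $J_r-J_c\le11\epsilon$ on $X_0$. A mixture of visible points with cost at most $\epsilon$ thus has reward at most $12\epsilon$. So every solution of Problem B or C contains $x^*$.

For any $g$, we have $|g_{s,t}|\le\mu+g_0z_s$. The $z_s$ are symmetric about zero, so also $\mu-g_0z_s\ge0$. Hence $|g_{s,t}|\le G\triangleq2\mu$. If $\bar\xi\cdot g\le G/16$, then $g\cdot x^*\ge-\mu$. Again a fixed $g$ exposes $x^*$ with probability at most $p_0$.

### E.3 The MDP and the coupling

Suppose $1+Sk\le d$, and pad the features with zeros. Trajectories are binary strings of length $2d$, and states are their prefixes. In the *null* MDP, the last $d$ bits determine a feature vector in $X_0$. Each vector is assigned to at least $R=\lfloor2^d/|X_0|\rfloor\ge2^d/(4d)$ suffixes. In the *true* MDP, one uniformly random string $\tau^*$ has feature vector $x^*$ instead.

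Run the algorithm in the null MDP with the noiseless labels of the instance, using fair coins for ties. This run is independent of $(j_1,\dots,j_S,\tau^*)$. Couple it with the true run, and consider a call with parameter $w$.

- Suppose it starts from a prefix longer than $d$. It is affected only if that is a prefix of $\tau^*$, which has probability at most $2^{-d}$.
- Otherwise, each visible vector has at least $R$ continuations. Except with probability $p_0$, the vector $-w$ does not expose $x^*$. In that case $\tau^*$ has probability at most $1/R$ in both MDPs, for regularized and unregularized calls alike. Conditionally on not returning $\tau^*$, the two laws coincide.

Thus the true run obtains $\tau^*$ within $N$ calls with probability at most

$$N\,(p_0+1/R+2^{-d}).\tag{8}$$

**Theorem 5.1(b).** Use Instance I with $J_c=-J_r=16\epsilon(\ell+1/16)$. Let $S=\lfloor\log_4(M/26)\rfloor$, and let $k$ be the largest power of two at most $\sqrt d$. All values lie in $[-B,B]$. Visible trajectories have cost at least $\epsilon$, while $J_c(\tau^*)\le-\epsilon$. Hence $\tau^*$ is the only solution, and all classification labels on $X_0$ agree. Since $p_0\le d^{-\Omega(S)}$, (8) proves the claim.

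**Theorem 5.2(b).** Use Instance II with the same $k$ and with $S=\lfloor M/32\rfloor$. All values have magnitude at most $16\epsilon(S+5)\le B$. Now (8) gives $N\ge d^{\Omega(M)}$.

**Theorem 5.1(c).** Use Instance I with $J_c=-J_r=\sqrt d\,(\ell+1/16)$. Take $k$ and $4^S$ as large as possible subject to being at most $d^{1/4}$. Values lie in $[-d,d]$, and $\tau^*$ is better than every other trajectory by more than $1$.

A Bradley–Terry comparison of distinct visible vectors differs from the noiseless one with probability at most $\exp(-d^{1/4}/16)$. The same holds for a classification label. Comparisons of equal vectors are fair coins. Each label therefore adds at most this amount to (8), and $p_0=d^{-\Omega(\log d)}$. □

## F Proof of Theorem 5.3

Use the spanner coordinates of Section 4 and append a constant coordinate $1$. Then $X\subseteq[-2,2]^n$ with $n=d+1$. We treat $J_r/\epsilon$ and $J_c/\epsilon$ separately. Each equals $\theta^*\cdot x$ for some $\theta^*$ with $\|\theta^*\|_\infty\le2M$. Put $\rho=1/(150n^2)$.

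We maintain a polytope $P$, initially $[-3M,3M]^n$. Each round proceeds as follows.

1. Choose $\hat\theta$ such that every closed halfspace containing it contains at least a third of the volume of $P$. The centroid qualifies by Grünbaum's theorem, and such a point can be computed in randomized polynomial time [17].
2. Let $W(v)=\max_{\theta\in P}|(\theta-\hat\theta)\cdot v|$. Compute a barycentric spanner $u_1,\dots,u_n$ of $P-\hat\theta$, so that $\max_i|u_i\cdot v|\le W(v)\le2n\max_i|u_i\cdot v|$.
3. For each $t\in\rho\mathbb Z$ with $|t|\le6nM+1$ and each $u\in\{0,\pm u_1,\dots,\pm u_n\}$, use (2) to maximize $(u+10n\hat\theta)\cdot x$ subject to $\hat\theta\cdot x\le t$. Call the result $x_{t,u}$, when it exists.
4. Compare all pairs of these points. For the cost, include the zero vector by using classification labels. Each answer orients a difference $v$ so that $\theta^*\cdot v\ge-\rho$.
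5. If some answer has $\hat\theta\cdot v+2\rho\le W(v)/(10n)$, intersect $P$ with $\{\theta:\theta\cdot v\ge-2\rho\}$ and repeat. Otherwise stop.

**Number of rounds.** Every section of $P$ orthogonal to $v$ is the base of cones within $P$ whose heights sum to the width of $P$. Hence the density of $\theta\cdot v$ under the uniform law on $P$ is at most $n/W(v)$. Each cut therefore removes at least a fraction $1/3-1/10$ of the volume. Since $\|v\|_1\le4n$, the cube of radius $\rho/(4n)$ around $\theta^*$ is never cut. So there are $O(n\log(nM))$ rounds.

**Correctness.** At termination, each answer has $W(v)<10n(\hat\theta\cdot v+2\rho)$. Consequently every compared difference $v$ with $\hat\theta\cdot v\le0$, whichever way it was answered, satisfies

$$W(v)\le-10n\,\hat\theta\cdot v+20n\rho,\qquad\theta^*\cdot v\le20n\rho.\tag{9}$$

For $x\in X$, let $t$ be the least grid point with $t\ge\hat\theta\cdot x$, and put $\bar x=x_{t,0}$. Then $-\rho\le\hat\theta\cdot(x-\bar x)\le0$. The optimality of $x_{t,u}$ and (9) give

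$$(u+10n\hat\theta)\cdot(x-\bar x)\le(u+10n\hat\theta)\cdot(x_{t,u}-\bar x)\le20n\rho.$$

Thus $|u_i\cdot(x-\bar x)|\le30n\rho$ for all $i$, and so $|\theta^*\cdot(x-\bar x)|\le61n^2\rho$.

The map $x\mapsto\bar x$ preserves weak inequalities between values of $\hat\theta$. It also preserves whether $\hat\theta\cdot x\le0$. Combining this with the second bound in (9), the learned reward $\hat\phi$ and cost $\hat\psi$ satisfy, for all $x,x'\in X$,

$$\hat\phi\cdot x\le\hat\phi\cdot x'\ \Rightarrow\ J_r(x)\le J_r(x')+\epsilon,$$

$$\hat\psi\cdot x\le0\ \Rightarrow\ J_c(x)\le\epsilon,\qquad\hat\psi\cdot x>0\ \Rightarrow\ J_c(x)\ge-\epsilon.$$

A final call (2) with parameters $(\hat\phi,\hat\psi,0)$ solves Problem C. □

## G Proof of Theorem 6.1

For part (a), apply Theorem 5.1(a) to the incidence vectors of $\mathcal F$, with $B=nW$ and $\epsilon=1/2$. The candidates solve rational least-squares problems, so their bit length is polynomial. Integrality of the weights makes the output exactly optimal.

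For the other two parts, we encode integer points as sets.

**Lemma G.1.** *Let $X_0\subset\mathbb Z^d$ be a given finite set, and let $x_\sigma\in\mathbb Z^d$ for $\sigma\in\{\pm1\}^p$. Suppose all coordinates have magnitude below $2^T$. On a ground set of size $30pdT$ there are a family $\mathcal F_0$, explicit sets $A_\sigma$, and an affine map $\Phi$ with the following properties.*

*(i) The linear part of $\Phi$ has integer coefficients of magnitude at most $2^T$. Moreover, $\Phi(\mathcal F_0)=X_0$ and $\Phi(A_\sigma)=x_\sigma$.*

*(ii) Given weights $w$, one can compute in polynomial time a lightest member of $\mathcal F_0$, a vector $g$, and a list of at most $dT$ indices. If $\sigma$ is not listed and $w(A_\sigma)<\min_{\mathcal F_0}w$, then $g$ exposes $x_\sigma$.*

*Proof.* For each $1\le i\le d$ and $0\le b<T$, create a block of $30p$ elements. Define the digits of a set $A$ by $z_{i,b}=|A\cap\text{block}(i,b)|-15p$, and put $\Phi(A)_i=\sum_b2^bz_{i,b}$. Let $\mathcal F_0$ consist of all sets with digits in $[-7,7]$ and image in $X_0$. For each point of $X_0$, a lightest preimage is found by sorting within blocks and dynamic programming over the bounded carries.

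Divide a block into $p$ groups of $30$ elements. Let $C_\sigma$ contain the first or second half of group $l$, according to $\sigma_l$. Let $z(x)$ denote the signed binary digits of $x$, which lie in $\{-1,0,1\}$. In each block, $A_\sigma$ is $C_\sigma$ with at most one element added or removed, so that its digits are $z(x_\sigma)$. This proves (i).

Now fix $w$. In block $(i,b)$, let $C$ consist of the $15p$ lightest elements, and let $t_{i,b}$ be the largest weight in $C$. A subset $A$ of this block with digit $z$ has

$$w(A)=w(C)+t_{i,b}\,z+\sum_{e\in A\triangle C}|w_e-t_{i,b}|.\tag{10}$$

List $\sigma$ if $|C_\sigma\triangle C|\le14$ in some block. Distinct sets $C_\sigma$ differ in at least $30$ elements. So each block lists at most one index, which majority decoding finds.

If $\sigma$ is not listed, then in every block both $A_\sigma\setminus C$ and $C\setminus A_\sigma$ have at least $7$ elements. Every digit in $[-7,7]$ is then realized by a set whose last term in (10) is no larger than that of $A_\sigma$. It remains to compare the terms $t\cdot z$.

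Put $g_i=2^{1-T}t_{i,T-1}$. For $b\le T-2$, put $\delta_{i,b}=t_{i,b+1}-2t_{i,b}$, and let $\Delta=\sum|\delta_{i,b}|$. Then

$$t_{i,b}-2^bg_i=-\sum_{b'\ge b}2^{b-b'-1}\delta_{i,b'},\qquad\text{so}\qquad|t\cdot z(x)-g\cdot x|\le\Delta.$$

Let $y$ minimize $g$ over $X_0$, and start from $z(y)$. For every $i$ and $b\le T-2$, add $4\,\mathrm{sgn}\,\delta_{i,b}$ to digit $(i,b)$ and subtract $2\,\mathrm{sgn}\,\delta_{i,b}$ from digit $(i,b+1)$. The resulting digits $z'$ still represent $y$ and lie in $[-7,7]$. If $g$ does not expose $x_\sigma$, then

$$t\cdot z'=t\cdot z(y)-2\Delta\le g\cdot y-\Delta\le g\cdot x_\sigma-\Delta\le t\cdot z(x_\sigma).$$

By (10), some member of $\mathcal F_0$ is then at least as light as $A_\sigma$. □

**Part (b).** Take Instance I with $k=4^S$, and multiply its points by $16Sqk$ to make them integral. Let $\sigma$ encode $(j_1,\dots,j_S)$, and use the family $\mathcal F_0\cup\{A_\sigma\}$. Obtain weights by pulling back the integer vector $16k(e_0+\theta)$ through $\Phi$. The ground set has size $k\,\mathrm{polylog}\,k$, and the weights are bounded by $\mathrm{poly}(k)$.

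The unique optimum is $A_\sigma$, and comparisons within $\mathcal F_0$ do not depend on $\sigma$. Let the solver prefer $\mathcal F_0$ in ties. By Lemmas E.1 and G.1, a fixed query returns or names $A_\sigma$ with probability at most $p_0+(dT+2)/|\mathcal G|^S=k^{-\Omega(\log k)}$. Comparison with the run on $\mathcal F_0$, as in Appendix E.3, proves the claim.

**Part (c).** Given a Boolean formula on $p\ge2$ variables, put $\Lambda=8p$ and

$$X_0=\{0\}\cup\{\Lambda^{2s-1}(e_0+e_s),\ \Lambda^{2s}(e_0-e_s)\}_{s\le p},\qquad x_\sigma=(p-1)e_0-\sum_s\sigma_se_s.$$

Let $\mathcal F$ consist of $\mathcal F_0$ and the sets $A_\sigma$ for satisfying assignments $\sigma$.

This family has a polynomial-time solver. Indeed, for any $g$, we have $|g_s|\le g_0+\mu/\Lambda$, where $\mu=-\min_{x\in X_0}g\cdot x\ge0$. If $\sigma_sg_s\le0$ for some $s$, then $g\cdot x_\sigma\ge-(p-1)\mu/\Lambda\ge-\mu$. So $g$ can expose only the assignment $\sigma=(\mathrm{sgn}\,g_s)_s$. By Lemma G.1, it suffices to optimize over $\mathcal F_0$ and to check this assignment and the listed ones.

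Now let $\sigma$ be a satisfying assignment. Consider the weights pulled back from $2p\,e_0+(2p-1)\sum_s\sigma_se_s$. This vector takes the value $-p$ at $x_\sigma$. At the $i$-th nonzero point of $X_0$, it takes the value $\Lambda^i$ or $(4p-1)\Lambda^i$. Hence the optimum lies outside $\mathcal F_0$, while the order on $\mathcal F_0$ does not depend on $\sigma$.

Simulate a polynomial-time comparison algorithm, answering according to that order. If the formula is satisfiable, the algorithm must query or output a member of $\mathcal F\setminus\mathcal F_0$. That member decodes to a satisfying assignment, so the simulation decides satisfiability. □

## H Limitation

A polylogarithmic gap remains between the exponents in Theorems 5.1 and 5.2. The upper bounds assume deterministic dynamics, linear returns and exact solvers. The lower bounds concern sampled trajectories and do not cover access to regularized values with unlimited precision. Problem (2) can be computationally harder than (1), so Theorem 5.3 is useful only where a solver for it is available. Theorem 6.1(a) requires a solver for weights of either sign, and therefore does not cover minimum cut.
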